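# Sharp Limits on Overspecification in Functional Factor Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional factor models separate a low-rank global covariance from a banded local one by fitting only the covariances of distant voxels. Since the number of factors is unknown, one would like to fit too many and still recover the true loadings. We determine exactly how many surplus factors can be afforded, for all linearly independent analytic loadings on $[0,1]^D$, bandwidths $\delta_d<1/2$, and every fixed, sufficiently fine grid. There are two thresholds $s_1\le s_2$, neither of which depends on the loadings. Below $s_1$, every near-minimizer of the least squares criterion contains the true loadings, after rotation, with error of order $n^{-1/2}$ for $n$ independent images with finite fourth moments. Between the thresholds, the worst near-minimizer has error of order $n^{-1/4}$ under a trace bound and is inconsistent without one. From $s_2$ on, even an exact fit can lose a true loading. When all off-band covariances are used, $s_2=\prod_d\lceil1/\delta_d\rceil-2^D$, while $s_1$ solves a connected covering problem and is smaller by a factor that tends to $2^D-1$ as the band narrows. For the mask that defines the estimator of Stanley, Lazar and Reimherr, the thresholds are $1$ and $2$ in every dimension $D\ge2$.

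## 1 Introduction

Resting-state fMRI is commonly summarized by a few spatial maps, each read as a network of regions whose activity rises and falls together. The number of networks is never known, and analysts who fear missing one tend to fit more components than they need. A connectivity method is therefore judged partly by what it does to the true maps when the fitted dimension is too large.

Stanley, Lazar and Reimherr (2024) propose a *functional factor model (FFM)* for such data. Following Descary and Panaretos (2019), they write the covariance as a rank-$K$ term with analytic loadings plus a banded term, and they estimate the first by least squares after deleting the band. The theory in both papers concerns fits whose rank is, at least asymptotically, the true one. Stanley et al. also list robustness to overspecification among the three main merits of their method, on numerical evidence. We ask how far their identifiability and consistency theorems extend to fits with $K+s$ factors.

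For uncorrelated errors, the identification question is classical. Reiersøl (1950) observed that one can always append factors that load on a single variable. Extending the row deletion condition of Anderson and Rubin (1956), Tumura and Sato (1980) gave conditions under which nothing else can happen; Frühwirth-Schnatter et al. (2023) give a modern account. These results concern exact fits and a diagonal error covariance. Overspecification has also been studied for principal components in large panels (Barigozzi and Cho, 2020; Liao et al., 2026), where no covariances are deleted. Farnè (2026) allows sparse error covariances, but measures the distance to models with too few factors.

A band differs from a diagonal because its neighborhoods overlap. A distortion of a loading can be passed along a chain of nearby voxels, and in two or more dimensions this makes approximate fits much cheaper than exact ones.

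In this paper, we find the resulting limits for analytic loadings, bandwidths below $1/2$, and a fixed, sufficiently fine grid. Our contribution has three parts. First, we determine the least surplus at which an exact fit can lose a true loading. Second, we determine the least surplus at which an approximate fit can do so, and we prove a linear error bound below it. Third, we show that both thresholds grow exponentially with $D$, at a common bandwidth, when all off-band covariances are used, but do not grow at all for the mask in the estimator of Stanley et al. The examples that attain the thresholds are explicit and exist for every loading system under consideration.

Section 2 describes the model and the thresholds. Section 3 gives their statistical consequences, and Section 4 evaluates them for particular bands. Section 5 discusses limitations. Formal statements and proofs are in Supplement A.

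## 2 The Overspecified Functional Factor Model and its Identification

### 2.1 Discretely-Observed Data

Let $l_1,\dots,l_K$, $K\ge1$, be linearly independent real analytic functions on $[0,1]^D$. The FFM is
$$X(t)=\sum_{k=1}^K l_k(t)f_k+\epsilon(t),$$
where the factors are uncorrelated, have unit variance and are independent of $\epsilon$. The errors at $t$ and $t'$ are uncorrelated whenever $|t_d-t'_d|\ge\delta_d$ for some $d$. Throughout, $0<\delta_d<1/2$.

Divide the cube into $M=M_1\cdots M_D$ equal voxels, indexed by $m\in\prod_d\{1,\dots,M_d\}$, and observe $X$ at one point of each. The points may be placed anywhere in their voxels, so the evenly spaced grid is included. The observed vector has covariance
$$C=G+B,\qquad G=LL^T,$$
where $B$ is the error covariance and $L$ is the $M\times K$ matrix of sampled loadings. We also write $l_k$ for its columns. We assume that the grid is *fine* in the sense of Section A.1.1, which holds once $\min_dM_d$ exceeds a number depending on the loading functions and bandwidths.

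Put $w_d=\lceil\delta_dM_d\rceil$. We consider two ways of deleting the band.

- Under the *full mask*, voxels $m,m'$ are *far* if $|m_d-m'_d|>w_d$ for **some** $d$.
- Under the *corner mask*, used only for $D\ge2$, they are far if this holds for **every** $d$.

Voxels that are not far are *near*. Let $A$ be the zero-one matrix of far pairs, so that $A\circ B=0$. Stanley et al. use the full mask in their identifiability proof. They define their estimator with the corner mask at $\delta_d=1/4$.

An *overspecified fit* is any $V\in\mathbb R^{M\times(K+s)}$. We measure its misfit and its error by
$$\varepsilon(V)=\|A\circ(VV^T-G)\|_F,\qquad E(V)=\min_{Q^TQ=I_K}\|VQ-L\|_F .$$
Thus $E(V)$ is small when some rotation of the fit displays the true loadings in its first $K$ columns. Let $E_0(V)\le E(V)$ be the same minimum over all $(K+s)\times K$ matrices $Q$. Our upper bounds hold for $E$ and our lower bounds for $E_0$, so the failures cannot be repaired by oblique rotation.

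### 2.2 Identification of $L$ from an Overspecified Fit

Let
$$N_d=\lceil1/\delta_d\rceil,\qquad N=\prod_dN_d,\qquad N_*=\min_dN_d,\qquad \Lambda=\prod_d\{1,\dots,N_d\}.$$
A *block* is a subset of $\Lambda$ of the form $b+\{0,1\}^D$, which we label by $b$. A *connected cover* is a family of blocks that covers $\Lambda$ and has a connected intersection graph. Let $\beta$ be the least size of a connected cover. The thresholds are
$$(s_1,s_2)=\begin{cases}(\beta-1,\ N-2^D)&\text{for the full mask},\\[2pt] (\lceil N_*/2\rceil-1,\ N_*-2)&\text{for the corner mask}.\end{cases}\tag{1}$$

Theorem 1 of Supplement A shows that, when $\varepsilon(V)$ is small,
$$E(V)\lesssim\begin{cases}\varepsilon(V)&\text{if }s<s_1,\\[2pt] \varepsilon(V)+\|V\|_F\sqrt{\varepsilon(V)}&\text{if }s<s_2.\end{cases}\tag{2}$$
The first bound requires no control on the size of $V$. The second implies that, for $s<s_2$, every exact fit is a rotation of $[L,U]$ with $A\circ UU^T=0$. Theorem 2 shows that neither range in (2) can be enlarged.

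The two thresholds for the full mask have a simple interpretation. Divide the domain into $N$ cells of side about $\delta$ or less. Changing a loading at one voxel is invisible to the $2^D$ surrounding cells, and an exact fit must spend one surplus factor to hide the change from each remaining cell. This gives $s_2$. An approximate fit can instead spend a surplus factor to transfer the change to a nearby voxel, which hides it from as many as $2^D-1$ new cells. The transfers must form a connected chain, and this gives $s_1$. Lemma 2 shows that
$$s_1\ge\frac{s_2}{2^D-1},\tag{3}$$
with equality when $D=1$ or all $N_d$ equal the same power of two, and with asymptotic equality as $N_*\to\infty$.

## 3 Estimation

Let $\hat C$ be the empirical covariance of $n$ independent images with finite fourth moments, and suppose that $B\neq0$. The least squares criterion is
$$f_n(V)=\|A\circ(\hat C-VV^T)\|_F^2 .$$
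We distinguish the *trace-bounded* problem, in which $\|V\|_F^2\le\operatorname{tr}\hat C$, from the *free* problem, in which $V$ is unrestricted. Stanley et al. impose the trace bound in their theory. Their implementation omits it, and their data analysis uses no roughness penalty. Following Descary and Panaretos (2019), a *near-minimizer* is a feasible fit whose criterion value is within $O_P(n^{-1})$ of the infimum. Theorem 3 gives the following guarantees for the class of all near-minimizers.

| Surplus | Trace-bounded problem | Free problem |
|---|---|---|
| $s<s_1$ | $O_P(n^{-1/2})$ | $O_P(n^{-1/2})$ |
| $s_1\le s<s_2$ | $O_P(n^{-1/4})$, and this is attained | some are inconsistent |
| $s\ge s_2$ | some are inconsistent | some are inconsistent |

For the full mask, these transitions belong to the model as well as to least squares. Theorem 4 considers Gaussian data with positive definite $B$, and tests the true model against $(K+s)$-factor models of bounded trace whose loading space misses $L$ by $\rho$. Below $s_1$, any $\rho\gg n^{-1/2}$ is detectable. Between the thresholds, the detection boundary is $n^{-1/4}$. From $s_2$ on, some fixed $\rho>0$ cannot be detected at any sample size.

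## 4 Thresholds for Particular Bands

The table gives $(s_1,s_2)$ for a common bandwidth $\delta$, using (1) and (3).

| $\delta$ | $D=1$ | Full, $D=2$ | Full, $D=3$ | Corner, any $D\ge2$ |
|---|---|---|---|---|
| $1/4$ | $(2,2)$ | $(4,12)$ | $(8,56)$ | $(1,2)$ |
| $1/8$ | $(6,6)$ | $(20,60)$ | $(72,504)$ | $(3,6)$ |
| $1/10$ | $(8,8)$ | $(\ge32,\,96)$ | $(\ge142,\,992)$ | $(4,8)$ |

The top right entry is the setting of the consistency theorem of Stanley et al. Under their trace bound, consistency of the loadings up to rotation survives one surplus factor but not two. Without the trace bound and the penalty, it does not survive even one. At the same bandwidth in three dimensions, the full mask tolerates 55 surplus factors with the trace bound and 7 without it. The last row is the bandwidth used in their numerical work.

## 5 Discussion

Robustness to overspecification is a provable property of the FFM, and its extent is set by the geometry of the deleted band. Our results support retaining every off-band covariance and keeping the trace bound during optimization.

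Several limitations remain. The constants in (2) depend on the loadings and the grid. The upper bounds show that a suitable rotation exists, but not that varimax finds it. The negative parts of Theorem 3 exhibit bad near-minimizers, and they do not assert that a particular optimizer returns one. They therefore do not contradict the experiments of Stanley et al. Finally, we evaluate $\beta$ in closed form only in the equality cases listed after (3).

---

# Supplement A: Sharp Limits on Overspecification in Functional Factor Modeling

## A.1 Notation and Definitions

We write $|y|$ for the Euclidean norm of a vector, $|Z|$ for the size of a set, and $\mathbf 1_z$ for the indicator vector of voxel $z$. Two sets of voxels are *far* if every voxel of one is far from every voxel of the other. Two vectors are far if their supports are. A set is *connected* if it cannot be split into two nonempty far sets.

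### A.1.1 Patches and Cells

The upper bounds use small, separated boxes. Since $(N_d-1)\delta_d<1$, we can fix $N_d$ closed intervals of positive length in $[0,1]$, in increasing order, with gaps longer than $\delta_d$. Let $I_{d,k}$ be the set of indices $m_d$ for which $m_d/M_d$ lies in the $k$th interval. For $i\in\Lambda$, *patch* $i$ is $\prod_dI_{d,i_d}$.

The examples use a partition. Put $h_{d,k}=\lceil kM_d/N_d\rceil$, so that $h_{d,k}-h_{d,k-1}\le w_d$. *Cell* $i$ consists of the voxels with $h_{d,i_d-1}<m_d\le h_{d,i_d}$ for all $d$. Its *knot* is the voxel $(h_{d,i_d})_d$.

A grid is *fine* if the following conditions hold.

- **(F1)** The sets $I_{d,k}$ are nonempty, and consecutive ones are more than $w_d$ apart.
- **(F2)** The rows of $L$ in each patch have rank $K$. So do the rows in each cell after its knot is removed.

**Lemma 1.** *There is an $M_0$, depending on the loading functions and bandwidths, such that every grid with $\min_dM_d\ge M_0$ is fine.*

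*Proof.* Condition (F1) follows from $w_d/M_d\to\delta_d$. For each set in (F2), the Gram matrix of the restricted columns of $L$, divided by $M$, is a Riemann sum. It converges, uniformly in the placement of the observation points, to the Gram matrix of the loading functions on a fixed box with nonempty interior. The limit is positive definite, since a nonzero analytic function cannot vanish on such a box. ∎

From now on we fix a fine grid. Unless stated otherwise, the mask is either of the two in Section 2.1.

### A.1.2 Properties of Covers and Frames

**Lemma 2.** *A smallest connected cover can be ordered so that every block after the first meets an earlier block and contains a point in no earlier block. For the full mask,*
$$\frac{s_2}{2^D-1}\le s_1\le s_2 .$$
*The first inequality is an equality if $D=1$ or all $N_d$ equal the same power of two. For fixed $D$, $s_2/s_1\to2^D-1$ as $N_*\to\infty$.*

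*Proof.* Start from any block of the cover. While the chosen blocks do not cover $\Lambda$, connectivity supplies a block of the cover that meets both their union and its complement. The blocks so chosen form a connected cover, and by minimality they exhaust the given one. Each block after the first adds between $1$ and $2^D-1$ points. This proves the inequalities and the case $D=1$.

A cube of side $2$ is one block. A cube of side $2^k$ splits into $2^D$ cubes of side $2^{k-1}$, whose connected covers are joined by one central block. By induction it has a connected cover of size $(2^{kD}-1)/(2^D-1)$, which gives equality.

For the limit, let $D\ge2$. Take every boundary block, meaning one with some $b_d\in\{1,N_d-1\}$, and every block with
$$\sum_d2^{d-1}b_d\equiv0\pmod{2^D-1}.$$
This family has at most $N/(2^D-1)+O(N/N_*)$ members. The boundary blocks are connected and cover the boundary of $\Lambda$. An interior point $i$ lies in all blocks $i-a$, $a\in\{0,1\}^D$, and one of them satisfies the congruence because $\sum_d2^{d-1}a_d$ takes every residue. Finally, the shift $b\mapsto b+(1,\dots,1)$ preserves the congruence and takes a non-boundary block to a block that meets it. Every chosen block is therefore connected to the boundary. ∎

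Let $\nu=N$ for the full mask and $\nu=N_*$ for the corner mask. In both cases $s_1\le s_2\le\nu-2$. A *frame* is a family of $\nu$ pairwise far patches.

**Lemma 3.**

*(a) Every patch belongs to a frame. Any two frames are joined by a chain of frames in which at most two patches change at each step.*

*(b) For every voxel $z$, some frame contains at least $s_2$ patches far from $z$.*

*(c) For every nonempty connected set $Z$ of voxels, there are $p\ge0$ pairwise far patches, all far from $Z$, with $|Z|-1+p\ge s_1$.*

*Proof.* For a voxel $z$, let $b_d(z)$ be the largest $k\le N_d-1$ with $\min I_{d,k}\le z_d$, or $1$ if there is none. By (F1), $z_d$ is more than $w_d$ from $I_{d,k}$ unless $k\in\{b_d(z),b_d(z)+1\}$. Also, $|z_d-z'_d|\le w_d$ implies $|b_d(z)-b_d(z')|\le1$.

For the full mask, the set of all patches is the only frame. Every patch whose index lies outside the block $b(z)$ is far from $z$. This proves (a) and (b). The blocks $b(z)$, $z\in Z$, have a connected intersection graph. Suppose they leave $p$ points of $\Lambda$ uncovered; the corresponding patches are far from $Z$. While an uncovered point remains, some block contains both a covered and an uncovered point. Adding at most $p$ such blocks gives a connected cover, so $\beta\le|Z|+p$.

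For the corner mask, two patches are far exactly when their indices differ in every coordinate. A frame is thus given by $D$ injections $\{1,\dots,N_*\}\to\{1,\dots,N_d\}$. Exchanging two values along one axis changes at most two patches, and such exchanges connect all frames. This proves (a). A set $Z$ rules out at most $2|Z|$ values on each axis. Hence some frame contains $p=\max(N_*-2|Z|,0)$ patches far from $Z$. Taking $|Z|=1$ gives (b), and $2(|Z|+p)\ge N_*$ gives (c). ∎

## A.2 Theoretical Support

### A.2.1 Stability Below the Thresholds

**Theorem 1 (Stability).** *On a fine grid, there are $c_1,\varepsilon_0>0$, depending on $L$ and the mask, such that every $V\in\mathbb R^{M\times(K+s)}$ with $\varepsilon(V)\le\varepsilon_0$ satisfies*

*(i) $E(V)\le c_1\,\varepsilon(V)$ if $s<s_1$;*

*(ii) $E(V)\le c_1\{\varepsilon(V)+\|V\|_F\sqrt{\varepsilon(V)}\}$ if $s<s_2$.*

Step 1 below is a quantitative block version of the classical argument by minors (Anderson and Rubin, 1956; Tumura and Sato, 1980). Connectivity enters in Step 4.

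*Proof.* If a bound failed for all $c_1$ and $\varepsilon_0$, there would be a sequence of fits $V$ and positive numbers $\eta\to0$, with $\varepsilon(V)\le\eta$, along which $E(V)/\eta$, respectively $E(V)/(\eta+\|V\|_F\sqrt\eta)$, tends to infinity. We show that the ratio is bounded along a subsequence. We suppress the sequence index. Constants in $O(\cdot)$ depend neither on this index nor on the vectors involved. In both cases $s<s_2$, so $\nu\ge s+3$.

For far vectors $y,y'\in\mathbb R^M$,
$$\langle V^Ty,V^Ty'\rangle=\langle L^Ty,L^Ty'\rangle+O(\eta|y||y'|).\tag{A1}$$
By (F2), we can fix $M\times K$ matrices $W_i$, supported on the rows of patch $i$, with $L^TW_i=I$. Put $U_i=V^TW_i$. Then
$$U_i^TU_j=I+O(\eta)\qquad\text{for far patches }i,j.\tag{A2}$$
Pass to a subsequence on which each ratio $\|U_i^TU_i-I\|/\eta$ is bounded or tends to infinity. Call patch $i$ *clean* in the first case and *dirty* in the second.

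**Step 1: a frame has at most $s$ dirty patches.** Suppose that $i_1,\dots,i_{s+1}$ are dirty members of a frame, and let $a,b$ be two further members. Choose a unit eigenvector $\xi_k$ of $U_{i_k}^TU_{i_k}-I$ whose eigenvalue satisfies $|\lambda_k|/\eta\to\infty$. Let $\Xi$ have columns $\xi_k$, and let $Y$ have columns $U_{i_k}\xi_k$. By (A2),
$$[U_a,Y]^T[U_b,Y]=\begin{pmatrix}I&\Xi\\ \Xi^T&\Xi^T\Xi+\operatorname{diag}(\lambda_k)\end{pmatrix}+O(\eta).$$
The Schur complement of the upper left block is $\operatorname{diag}(\lambda_k)+O(\eta)$, which is eventually invertible. The product then has rank $K+s+1$. This is impossible, since $[U_b,Y]$ has only $K+s$ rows.

**Step 2: the clean patches determine a common rotation.** Fix a clean patch $j_0$ and put $Q=U_{j_0}(U_{j_0}^TU_{j_0})^{-1/2}$. Then $Q^TQ=I$ and $U_{j_0}-Q=O(\eta)$. We claim that every clean patch $j$ satisfies
$$Q^TU_j=I+O(\eta),\qquad U_j-Q=O(\sqrt\eta).\tag{A3}$$
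Suppose that a clean patch $j$ does, and let $k$ be clean and far from $j$. By (A2), both $(U_k-U_j)^T(U_k-U_j)$ and $U_j^T(U_k-U_j)$ are $O(\eta)$. Hence $U_k-U_j=O(\sqrt\eta)$ and
$$Q^T(U_k-U_j)=U_j^T(U_k-U_j)+(Q-U_j)^T(U_k-U_j)=O(\eta).$$
So (A3) spreads to all clean patches of any frame containing $j$. By Step 1, each frame has at least three clean patches. Consecutive frames in Lemma 3(a) therefore share one, and the claim follows.

**Step 3: tame sets and the proof of (ii).** Define
$$r(y)=Q^TV^Ty-L^Ty,\qquad u(y)=(I-QQ^T)V^Ty,\qquad [y]=\sqrt\eta\,|y|+|u(y)|.$$
The linear map $u$ takes values in the $s$-dimensional space $Q^\perp$ orthogonal to the columns of $Q$, and
$$V^Ty=Q\{L^Ty+r(y)\}+u(y).\tag{A4}$$
For a set $Z$ of voxels, let $\kappa(Z)$ be the maximum of $|r(y)|/(\sqrt\eta\,[y])$ over nonzero $y$ supported in $Z$, with $\kappa(\emptyset)=0$. Pass to a subsequence on which every $\kappa(Z)$ is bounded or tends to infinity. Call $Z$ *tame* in the first case.

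Let $y$ be far from a clean patch $j$. By (A1), $U_j^TV^Ty=L^Ty+O(\eta|y|)$. Substitute (A4), and use (A3) together with $U_j^Tu(y)=(U_j-Q)^Tu(y)$. This gives
$$r(y)=O\big(\eta|y|+\eta|r(y)|+\sqrt\eta\,|u(y)|\big).$$
Thus every set far from a clean patch is tame. By Step 1 and Lemma 3(a,b), every patch is tame and so is every single voxel. Row $z$ of $VQ-L$ is $r(\mathbf 1_z)^T$, and $|u(\mathbf 1_z)|\le\|V\|_F$. This proves (ii).

**Step 4: if $s<s_1$, the whole grid is tame.** For far $y,y'$, equations (A1) and (A4) give
$$\langle u(y),u(y')\rangle=-\langle r(y),L^Ty'\rangle-\langle L^Ty,r(y')\rangle-\langle r(y),r(y')\rangle+O(\eta|y||y'|).\tag{A5}$$
If both vectors are supported in tame sets, it follows that
$$\langle u(y),u(y')\rangle=O\big(\sqrt\eta\,[y]\,|y'|+\sqrt\eta\,|y|\,[y']+\eta\,[y][y']\big).\tag{A6}$$
Call a sequence of nonzero vectors $y$ *large* if $\sqrt\eta\,|y|=o(|u(y)|)$. By (A6), two large, far vectors with tame supports have asymptotically orthogonal images:
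$$\langle u(y),u(y')\rangle=o(|u(y)||u(y')|).\tag{A7}$$

Suppose the grid is not tame, and let $Z$ be an inclusion-minimal set that is not tame. Choose $y$ supported in $Z$ with $[y]=\sqrt\eta$ and $\rho:=|r(y)|$ satisfying $\rho/\eta\to\infty$. In particular, $|y|\le1$ and $|u(y)|\le\sqrt\eta$. We establish three facts.

*(a) The set $Z$ is connected.* Otherwise $y=y_1+y_2$, where $y_1,y_2$ are far and supported in proper, hence tame, subsets of $Z$. Put $a=\sqrt\eta+|u(y_1)|+|u(y_2)|$, so that $[y_1],[y_2]\le a$. By (A6),
$$|u(y_1)|^2+|u(y_2)|^2=|u(y)|^2-2\langle u(y_1),u(y_2)\rangle=O(\eta+\sqrt\eta\,a+\eta a^2).$$
Since $a\ge\sqrt\eta$, this forces $a=O(\sqrt\eta)$. Tameness then gives $\rho\le|r(y_1)|+|r(y_2)|=O(\eta)$, a contradiction.

*(b) For fixed $z\in Z$, every sequence of nonzero vectors supported in $Z\setminus\{z\}$ is large.* Otherwise, along a subsequence, there is a unit vector $y'$ supported there with $u(y')=O(\sqrt\eta)$. Tameness gives $r(y')=O(\eta)$. Along a further subsequence, a fixed voxel $z'\in Z$ has $|y'_{z'}|\ge M^{-1/2}$. The vector
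$$y''=y-(y_{z'}/y'_{z'})\,y'$$
is supported in the tame set $Z\setminus\{z'\}$, and $[y'']=O(\sqrt\eta)$. Hence $r(y'')=O(\eta)$, and so $r(y)=O(\eta)$, a contradiction.

*(c) Every patch $i$ far from $Z$ supports a large vector.* Take $y_i=W_ir(y)/\rho$. Then $|y_i|=O(1)$ and $\langle r(y),L^Ty_i\rangle=\rho$. If $u(y_i)=O(\sqrt\eta)$ along a subsequence, tameness of the patch gives $r(y_i)=O(\eta)$. Equation (A5) then gives $\rho=O(\eta+\eta\rho)$, a contradiction. So $y_i$ is large.

By (b), the image under $u$ of the vectors supported in $Z\setminus\{z\}$ eventually has dimension $|Z|-1$. Choose an orthonormal basis of this image. By (a), Lemma 3(c) supplies $p$ pairwise far patches far from $Z$. Append to the basis the normalized vectors $u(y_i)$ for these patches. By (b), (c) and (A7), the Gram matrix of the resulting vectors tends to the identity. They all lie in $Q^\perp$, so
$$s\ge|Z|-1+p\ge s_1,$$
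contrary to assumption.

**Step 5: the proof of (i).** We now have $|r(y)|=O(\eta|y|+\sqrt\eta\,|u(y)|)$ for all $y$. The linear map $(\eta y,\sqrt\eta\,u(y))\mapsto r(y)$ therefore has bounded norm on its domain, a subspace of $\mathbb R^M\oplus Q^\perp$. Extend it by zero on the orthogonal complement. We obtain bounded matrices $F$ and $H$, with $Q^TH=0$, such that
$$r(y)=\eta F^Ty+\sqrt\eta\,H^Tu(y).$$
Since $H^Tu(y)=H^TV^Ty$, the matrix $Q'=Q-\sqrt\eta\,H$ satisfies
$$VQ'=L+\eta F,\qquad Q'^TQ'=I+\eta H^TH.$$
Hence $Q''=Q'(Q'^TQ')^{-1/2}$ has orthonormal columns, and $VQ''=L+O(\eta)$. ∎

### A.2.2 Failure at the Thresholds

**Theorem 2 (Sharpness).** *On a fine grid, there are $c_2,c_3>0$, depending on $L$ and the mask, with the following properties.*

*(i) If $s\ge s_1$, then for all $\tau,T>0$ some $V\in\mathbb R^{M\times(K+s)}$ satisfies*
$$\varepsilon(V)\le c_2\frac{\tau^2}{T^2},\qquad E_0(V)\ge c_3\min(\tau,1),\qquad \|VV^T-G\|_F\le c_2\Big(\tau+\tau^2+T^2+\frac{\tau^2}{T^2}\Big).$$

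*(ii) If $s\ge s_2$, then for all $\tau>0$ some such $V$ satisfies*
$$\varepsilon(V)=0,\qquad E_0(V)\ge c_3\min(\tau,1),\qquad \|VV^T-G\|_F\le c_2(\tau+\tau^2).$$

The first construction combines two known devices. Columns of the form $Tp+q/T$ are the divergent solutions known as Heywood cases; see, for example, Farnè (2026, Remark 2.2). The incidence vectors of a tree are the simplest case of the link between connectivity and orthogonal representations of Lovász, Saks and Schrijver (1989).

*Proof.* Appending zero columns changes none of the quantities, so we may take $s=s_1$ in (i) and $s=s_2$ in (ii). For the corner mask, order the axes so that $N_1=N_*$, and call the union of the cells with $i_1=k$ *slab* $k$.

(i) We first choose distinct knots $z_0,\dots,z_s$ and a partition $R_0,\dots,R_s$ of the voxels into nonempty unions of cells, such that:

- every voxel of $R_k$ is near $z_k$;
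- each $z_k$ with $k\ge1$ is near $z_{\pi(k)}$ for some $\pi(k)<k$.

For the full mask, order a smallest connected cover $b_0,\dots,b_s$ as in Lemma 2. Let $z_k$ be the knot of cell $b_k$, and let $R_k$ consist of the cells first covered by block $b_k$. Both requirements hold because consecutive $h_{d,k}$ differ by at most $w_d$. For the corner mask, let $z_k$ be the knot of cell $(2k+1,1,\dots,1)$, and let $R_k$ consist of slab $2k+1$ and, if it exists, slab $2k+2$. These knots share their second coordinate, so they are pairwise near.

The map $\pi$ defines a tree rooted at $0$. Let $g_k$ equal $l_1$ on $R_k$ and zero elsewhere. For $j\ge1$, put
$$p_j=\mathbf 1_{z_j}-\mathbf 1_{z_{\pi(j)}},\qquad q_j=\sum_{k\text{ in the subtree rooted at }j}g_k .$$
Summing the $p_j$ along each path from the root gives
$$\sum_{j=1}^sp_jq_j^T=\sum_{k=0}^s(\mathbf 1_{z_k}-\mathbf 1_{z_0})g_k^T=\sum_{k=0}^s\mathbf 1_{z_k}g_k^T-\mathbf 1_{z_0}l_1^T .$$
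Define
$$V=\Big[\,l_1+\tau\mathbf 1_{z_0},\ l_2,\dots,l_K,\ Tp_1+\tfrac\tau Tq_1,\ \dots,\ Tp_s+\tfrac\tau Tq_s\Big].$$
The terms in $\mathbf 1_{z_0}l_1^T$ cancel, leaving
$$VV^T-G=\tau\sum_{k=0}^s(\mathbf 1_{z_k}g_k^T+g_k\mathbf 1_{z_k}^T)+\tau^2\mathbf 1_{z_0}\mathbf 1_{z_0}^T+T^2\sum_{j=1}^sp_jp_j^T+\frac{\tau^2}{T^2}\sum_{j=1}^sq_jq_j^T .$$
The mask deletes every term but the last. This proves the first and third bounds.

The vectors $l_1,\dots,l_K,g_1,\dots,g_s,\mathbf 1_{z_0},\dots,\mathbf 1_{z_s}$ are linearly independent. To see this, restrict a vanishing combination to a cell of $R_0$ without its knot, then to such a cell in each other $R_k$, and apply (F2). By triangular changes of basis, the vectors $l_k,q_j,\mathbf 1_{z_0},p_j$ are also independent. They do not depend on $\tau$ or $T$, so the norm of a combination is at least a fixed multiple of its largest coefficient. In $V\xi-l_1$, the coefficients of $l_1$ and $\mathbf 1_{z_0}$ are $\xi_1-1$ and $\tau\xi_1$. One of them has absolute value at least $\min(\tau,1)/2$, which proves the second bound.

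(ii) Let $z_0$ be the knot of cell $(1,\dots,1)$. For the full mask, let $R_0$ consist of the cells of block $(1,\dots,1)$, and let $R_1,\dots,R_s$ be the remaining cells. For the corner mask, let $R_0$ consist of the first two slabs, and let $R_1,\dots,R_s$ be the remaining slabs. Every voxel of $R_0$ is near $z_0$, and the voxels of each other $R_j$ are pairwise near. Define $g_j$ as before and set
$$V=\big[\,l_1+\tau\mathbf 1_{z_0},\ l_2,\dots,l_K,\ \sqrt\tau(g_1-\mathbf 1_{z_0}),\ \dots,\ \sqrt\tau(g_s-\mathbf 1_{z_0})\big].$$
Then
$$VV^T-G=\tau(\mathbf 1_{z_0}g_0^T+g_0\mathbf 1_{z_0}^T)+(\tau^2+s\tau)\mathbf 1_{z_0}\mathbf 1_{z_0}^T+\tau\sum_{j=1}^sg_jg_j^T .$$
The mask deletes every term, and the third bound is immediate.

As in (i), the vectors $l_1,\dots,l_K,g_1,\dots,g_s,\mathbf 1_{z_0}$ are independent. In $V\xi-l_1$, the coefficient of $l_1$ is $\xi_1-1$, and the coefficients of $g_1,\dots,g_s,\mathbf 1_{z_0}$ sum to $\tau\xi_1$. Some coefficient therefore has absolute value at least $\min(\tau,1)/(2s+2)$. ∎

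In construction (ii), as $\tau\to\infty$, the fitted loading space tends to the span of $l_2,\dots,l_K$, one spike, and the fragments $g_1,\dots,g_s$ of $l_1$. The fit remains exact throughout.

### A.2.3 Estimation and Testing

**Theorem 3 (Estimation).** *Fix a fine grid. Suppose that the images are i.i.d. with finite fourth moments and that $B\ne0$. There is a $c>0$ for which the following hold, with lower bounds understood to hold with probability tending to one.*

*(i) If $s<s_1$, every near-minimizer of either problem has $E(\hat V)=O_P(n^{-1/2})$.*

*(ii) If $s_1\le s<s_2$, every trace-bounded near-minimizer has $E(\hat V)=O_P(n^{-1/4})$, and one has $E_0(\hat V)\ge cn^{-1/4}$. Some free near-minimizer has $E_0(\hat V)\ge c$.*

*(iii) If $s\ge s_2$, each problem has a near-minimizer with $E_0(\hat V)\ge c$.*

*(iv) In the trace-bounded problem, add a penalty $\alpha_n\mathscr P(V)$ with $\mathscr P$ continuous and $\alpha_n\to0$, and relax the tolerance to $o_P(1)$, as Stanley et al. do. Then $E(\hat V)\to0$ in probability for all approximate minimizers if and only if $s<s_2$.*

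*Proof.* Uniformly in $V$,
$$|f_n(V)^{1/2}-\varepsilon(V)|\le\|\hat C-C\|_F=O_P(n^{-1/2}).$$
Since $\operatorname{tr}B>0$, all fits with $\|VV^T-G\|_F$ below a fixed small constant satisfy the trace bound with probability tending to one. This includes $[L,0]$. A feasible fit is therefore a near-minimizer exactly when $\varepsilon(\hat V)=O_P(n^{-1/2})$, and Theorem 1 gives the upper bounds.

For the trace-bounded example in (ii), apply Theorem 2(i) with $T$ small and fixed and $\tau=Tn^{-1/4}$. For the free example, take $\tau=1$ and $T=n^{1/4}$. For (iii), apply Theorem 2(ii) with $\tau$ small and fixed. Whenever one of these fits is infeasible, replace it by zero.

In (iv), the penalty is $o_P(1)$ uniformly over the feasible set. The approximate minimizers are thus the feasible fits with $\varepsilon(\hat V)=o_P(1)$. Theorem 1(ii) and the example in (iii) complete the proof. ∎

For the last result, use the full mask and let the images be i.i.d. $N(0,\Sigma)$. We test $\Sigma=C$ against the alternatives
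$$\Sigma=VV^T+B',\qquad V\in\mathbb R^{M\times(K+s)},\quad E_0(V)\ge\rho_n>0,\quad B'\succeq0,\quad A\circ B'=0,\quad \operatorname{tr}\Sigma\le2\operatorname{tr}C .$$
Let $\mathcal R_n$ be the infimum over tests of the type I error plus the supremum of the type II error.

**Theorem 4 (Testing).** *Fix a fine grid and suppose that $B$ is positive definite.*

*(i) If $s<s_1$ and $n^{1/2}\rho_n\to\infty$, then $\mathcal R_n\to0$.*

*(ii) If $s_1\le s<s_2$, then $\mathcal R_n\to0$ when $n^{1/4}\rho_n\to\infty$, and $\mathcal R_n\to1$ when $n^{1/4}\rho_n\to0$.*

*(iii) If $s\ge s_2$ and $\rho_n$ is a sufficiently small constant, then $\mathcal R_n=1$ for every $n$.*

*Proof.* Every alternative has $\|V\|_F^2\le2\operatorname{tr}C$. Under either divergence condition, Theorem 1 gives numbers $\eta_n$, with $\sqrt n\,\eta_n\to\infty$, such that $\varepsilon(V)\ge\eta_n$ for every alternative. Reject when $\|A\circ(\hat C-G)\|_F>\eta_n/2$. An error of either type requires $\|\hat C-\Sigma\|_F\ge\eta_n/2$. Since $\mathbb E\|\hat C-\Sigma\|_F^2=O(n^{-1})$ uniformly over Gaussian laws of bounded trace, Markov's inequality gives $\mathcal R_n\to0$.

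For the lower bounds, take $V$ from Theorem 2 and put
$$\Sigma=C+A\circ(VV^T-G),\qquad B'=\Sigma-VV^T .$$
Then $A\circ B'=0$, $\operatorname{tr}\Sigma=\operatorname{tr}C$ and $\|B'-B\|_F\le\|VV^T-G\|_F$. Hence $B'\succeq0$ when the last norm is small.

In (ii), take $T$ small and fixed and $\tau=\rho_n/c_3$. For large $n$ this is an alternative, and $\|\Sigma-C\|_F=O(\rho_n^2)$. Since $C$ is positive definite, the Kullback–Leibler divergence between the two sample laws is $O(n\rho_n^4)\to0$. Pinsker's inequality gives $\mathcal R_n\to1$. In (iii), Theorem 2(ii) with small fixed $\tau$ gives an alternative with $\Sigma=C$. ∎

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 5.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electronic Journal of Statistics* 14.

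Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *Annals of Statistics* 47.

Farnè, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

Frühwirth-Schnatter, S., Hosszejni, D. and Lopes, H. F. (2023). When it counts: Econometric identification of the basic factor model based on GLT structures. arXiv:2301.06354.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Lovász, L., Saks, M. and Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications* 114/115.

Reiersøl, O. (1950). On the identifiability of parameters in Thurstone's multiple factor analysis. *Psychometrika* 15.

Stanley, K., Lazar, N. and Reimherr, M. (2024). Functional factor modeling of brain connectivity. arXiv:2409.13963.

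Tumura, Y. and Sato, M. (1980). On the identification in factor analysis. *TRU Mathematics* 16.
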